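# ON REACHING STRONG SECOND-ORDER POINTS IN SMOOTHED QUASI-POLYNOMIAL TIME UNDER UNIFORM LINEAR INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Standard second-order methods for nonlinear programming control the curvature of the Lagrangian only on a subspace of the critical cone. Finding a KKT point where this curvature is nonnegative on the whole cone is NP-hard. We show that quasi-polynomial time suffices when the linear term of the objective contains noise, for instance Gaussian noise of inverse polynomial size. We assume a bounded set of nearly feasible points, Lipschitz Hessians, a uniform linear independence constraint qualification and a feasible starting point. Let $p$ be the number of inequality constraints, and let $M$ bound the dimensions, the constants in these assumptions, the noise level and its inverse. Our randomized penalty method uses $M^{O(1+\log(p+1)/\log\log M)}$ real-number operations. With probability at least $1-1/M$, it ends at a certified point from which Newton's method converges quadratically to a strict local minimizer of the given noisy instance. There, the Hessian of the Lagrangian is positive definite on the whole critical cone. The bound is polynomial if $p$ is polylogarithmic in $M$.

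**Keywords:** nonlinear optimization, second-order optimality conditions, strict complementarity, smoothed analysis, penalty methods

**Mathematics Subject Classification:** *65K05, 68Q25, 90C26, 90C30, 90C60*

---

## 1 Introduction

At a regular local minimizer, the Hessian of the Lagrangian is positive semidefinite on the critical cone. This is the *strong* second-order condition. Convergence theories usually deliver the *weak* one, which concerns only the largest subspace of that cone. Barrier and augmented Lagrangian methods can indeed converge to points where the strong condition fails [3, 10].

Fischer, Haeser and Silveira [9] asked for an algorithm that attains the strong condition. They gave a framework that does so under a constant rank assumption involving the objective, and they left the solution of its subproblems open. Related sequential conditions are studied in [12].

In the worst case, one cannot expect an efficient answer. For quadratic programs, the strong condition is equivalent to local minimality. Recognizing and finding local minimizers are both NP-hard [1, 15], and even finding an exact KKT point over a box is CLS-complete [8]. For general smooth objectives, computing second-order points to high accuracy is PLS-hard already on the unit square [11]. The methods of [4, 16] take all feasible directions into account for $p$ linear inequalities, at a cost exponential in $p$ and polynomial in the inverse tolerance.

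On the other hand, the difficulty is not generic. Spingarn and Rockafellar [19] showed that, for almost every perturbation of a sufficiently smooth problem, all local minimizers satisfy strict complementarity and the second-order sufficient condition. In the algorithmic work closest to ours, Lu et al. [13] combine generic strict complementarity with a method that finds approximate weak points of linearly constrained problems. But genericity does not say how small the tolerance must be before an approximate weak point is close to a strong one. A problem can have exponentially many stationary points, and a local method may select the nearly degenerate ones. In Example 4.3, *every* small perturbation of the linear term leaves a point that passes the weak test with an exponentially small tolerance and is far from all KKT points.

We prove that an algorithm can avoid such points. We work in the smoothed model of Spielman and Teng [18], with noise only in the linear term of the objective. Under the boundedness, smoothness and uniform linear independence conditions of Assumption 2.1, the algorithm computes, with high probability, a point within distance $\varepsilon$ of a strict local minimizer. It needs
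$$M^{O(1+\log(p+1)/\log\log M)}$$
operations, followed by $O(\log\log(1/\varepsilon))$ Newton steps. For quadratic programs over a box, the minimizer is obtained exactly. Strict complementarity and positive curvature are conclusions, with explicit margins. To our knowledge, no subexponential smoothed bound was known for this task.

The algorithm is a penalty method for weak points, in which all constraints are penalized, with two additions. Its linear term follows a random walk that *ends* at the linear term of the given instance. Also, each subproblem starts from the best point found so far. A martingale argument shows that the iterates then move, on average, at most polynomially faster than the walk, on every time scale. This leaves few active sets available on each scale, too few to keep many constraints degenerate on the next one.

The martingale argument is an adaptive relative of the isolation lemmas in [5, 14]. Random-walk perturbations were used in [6] to make an online learner switch rarely. The comparison of a rank with a number of configurations, over logarithmically many scales, is inspired by the analysis of local search in [7].

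The result has clear limits. It concerns the noisy instance and does not locate a strong point of the noise-free problem. We do not obtain a polynomial bound for all $p$, and our exponents are far too large for direct use in computation.

Section 2 gives the assumptions and the facts we need about weak points. Section 3 proves the stability estimate. Section 4 contains the algorithm, the main theorem and the example.

Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, and logarithms have base 2. An *operation* is an arithmetic operation, comparison or square root on real numbers, an evaluation of a problem function or its first or second derivative, or a draw of a standard normal number or a uniform integer.

## 2 On Weak and Strong Second-Order Points

For a vector $c\in\mathbb R^n$, called the *tilt*, consider
$$\begin{array}{lll}\text{Minimize}& f(x)+c^\top x,&\\ \text{subject to}& h_i(x)=0,& i=1,\dots,m,\\ & g_j(x)\le 0,& j=1,\dots,p,\end{array}\tag{NLP$_c$}$$
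with twice continuously differentiable functions on $\mathbb R^n$. Write $y=(\lambda,\mu)$ and
$$L_c(x,y):=f(x)+c^\top x+\lambda^\top h(x)+\mu^\top g(x),\qquad H(x,y):=\nabla^2_{xx}L_c(x,y).$$
The infeasibility and the nearly active set are
$$v(x):=\max_{i,j}\{0,|h_i(x)|,g_j(x)\},\qquad A_\eta(x):=\{j\mid g_j(x)\ge-\eta\}.$$
Let $G(x):=(\nabla h(x),\nabla g(x))$ have the constraint gradients as columns. For $J\subseteq\{1,\dots,p\}$, put
$$G_J(x):=(\nabla h(x),\nabla g_J(x)),\qquad S_J(x):=\ker G_J(x)^\top .$$

At a KKT point $(x,y)$, the critical cone is
$$C(x):=\{d\mid(\nabla f(x)+c)^\top d\le0,\ \nabla h(x)^\top d=0,\ \nabla g_j(x)^\top d\le0\text{ for }j\in A_0(x)\}.$$
The strong condition requires $d^\top H(x,y)d\ge0$ on $C(x)$. The weak condition requires this only on $S_{A_0(x)}(x)$. The two sets coincide if all the *margins*
$$w_j(x,y):=|g_j(x)|+\mu_j$$
are positive, which is strict complementarity. If $d^\top H(x,y)d>0$ on $C(x)\setminus\{0\}$, then $x$ is a strict local minimizer.

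We do not use the rank assumption of [9, Assumption 4.1], because it rules out saddle points from the start. To see this, suppose that it holds at a KKT point where $\nabla h$ has full column rank. Choose a multiplier such that $G_J$ has full column rank, where $J$ is the support of $\mu$. By the constant rank theorem, the objective is locally a function of $(h,g_J)$ that decreases in each $g_j$. So the point is a local minimizer.

Our assumptions are expressed through a single parameter.

**Assumption 2.1.** A feasible point $x^0$ and an integer $M\ge\max\{16,n,p\}$ are given such that the following holds.

a) A convex set $X\subseteq\{x\mid\|x\|\le M\}$ contains all points within distance $1/M$ of $\{x\mid v(x)\le1/M\}$. On $X$, the values, gradients and Hessians of $f,h_i,g_j$ have norm at most $M$, and the Hessians are $M$-Lipschitz.

b) If $v(x)\le1/M$ and $J\subseteq A_{1/M}(x)$, then $\|G_J(x)e\|\ge\|e\|/M$ for all $e$.

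By compactness, such an $M$ exists if the Hessians are locally Lipschitz, some set $\{v\le\delta\}$ with $\delta>0$ is bounded, and the linear independence constraint qualification holds at every feasible point. Part b) gives $m\le n$. For $x$ and $J$ as in b), it also gives
$$\operatorname{dist}\big(d,\{d'\mid b+G_J(x)^\top d'=0\}\big)\le M\|b+G_J(x)^\top d\|\quad\text{for all }b,d.\tag{2.1}$$

**Assumption 2.2.** The tilt $c$ is a random vector with $\mathbb E\|c\|\le M$ and
$$|\mathbb P(c+u\in B)-\mathbb P(c\in B)|\le M\|u\|$$
for all $u\in\mathbb R^n$ and all Borel sets $B$.

This holds for $c\sim\mathcal N(0,\sigma^2I)$ if $M\ge\max\{\sigma\sqrt n,1/\sigma\}$. Any deterministic linear term can be included in $f$. Both assumptions remain valid when $M$ is increased.

From now on, Assumption 2.1 is in force. We write $a\lesssim b$ if $a\le M^{C}b$ for an absolute constant $C$. The next definition is the usual approximate form of the weak condition, compare [2].

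**Definition 2.3.** A pair $(x,y)$ with $\mu\ge0$ is an *$\eta$-weak point* for $c$ if
$$\|\nabla_xL_c(x,y)\|\le\eta,\qquad v(x)\le\eta,\qquad \mu_j=0\ \text{ for }j\notin A_\eta(x),$$
and $d^\top H(x,y)d\ge-\eta\|d\|^2$ for all $d\in S_{A_\eta(x)}(x)$.

At such a point,
$$\mu_j>0\quad\Longrightarrow\quad|g_j(x)|\le\eta.\tag{2.2}$$

Weak points can be found by standard descent steps. Given $0<\eta\le1/(2M)$, let $\rho:=M^7\eta^{-3}$ and
$$F(x):=f(x)+\frac\rho3\sum_{i=1}^m|h_i(x)|^3+\frac\rho3\sum_{j=1}^p\max\{0,g_j(x)\}^3,\qquad F_c(x):=F(x)+c^\top x.\tag{2.3}$$

**Proposition 2.4.** *Let $\|c\|\le M^5$, and let $\hat x\in X$ satisfy $F_c(\hat x)\le F_c(x^0)$. A deterministic method computes an $\eta$-weak point $(x,y)$ for $c$ with $F_c(x)\le F_c(\hat x)$ in $(M/\eta)^{O(1)}$ operations.*

*Proof.* Let $x\in X$ satisfy $F_c(x)\le F_c(x^0)$. Then $\rho v(x)^3/3\le2M+2M^6\le M^7/3$. Hence $v(x)\le\eta$, and $X$ contains the ball of radius $1/M$ around $x$.

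The functions $|h_i|^3/3$ and $\max\{0,g_j\}^3/3$ are twice continuously differentiable. On $X$, their Hessians have norm and Lipschitz constant at most $9M^3$. There are at most $2M$ of them, so $\Gamma:=\rho M^6$ bounds both quantities for $F_c$.

If $\|\nabla F_c(x)\|>\eta$, let $d$ be the unit steepest descent direction. Otherwise, symmetric Gaussian elimination either shows that $\nabla^2F_c(x)+\eta I\succeq0$, and we stop, or gives a unit vector $d$ with $d^\top\nabla^2F_c(x)d<-\eta$. We choose its sign so that $\nabla F_c(x)^\top d\le0$. With either choice of $d$, Taylor's formula shows that the step to $x+(\eta/\Gamma)d\in X$ lowers $F_c$ by at least $\eta^3/(3\Gamma^2)$. Since $F_c\ge-M-M^6$ on $X$, this iteration, started at $\hat x$, stops after $(M/\eta)^{O(1)}$ steps.

At the last point put $\lambda_i:=\rho h_i(x)|h_i(x)|$ and $\mu_j:=\rho\max\{0,g_j(x)\}^2$. Then $\nabla F_c(x)=\nabla_xL_c(x,y)$, and the quadratic forms of $\nabla^2F_c(x)$ and $H(x,y)$ agree on $S_{A_\eta(x)}(x)$. □

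We also need to compare nearby weak points.

**Lemma 2.5.** *Let $\eta\le1/(2M)$ and $\|c\|,\|c'\|\le M^5$. Let $(x,y)$ and $(x',y')$ be $\eta$-weak points for $c$ and $c'$. Then $\|y\|\lesssim1$ and $\|H(x,y)\|\lesssim1$. If*
$$\Delta:=\|x'-x\|+\|c'-c\|\le1/(2M^2),$$
*then $\|y'-y\|\lesssim\Delta+\eta$ and*
$$\|c'-c+H(x,y)(x'-x)+G(x)(y'-y)\|\lesssim\Delta^2+\eta.\tag{2.4}$$

*Proof.* We have $\|G(x)y\|\le\eta+M+M^5$. Assumption 2.1 b) therefore bounds $y$, and likewise $y'$. The bound on $H$ follows.

If $\mu'_j>0$, then $g_j(x)\ge-\eta-M\Delta\ge-1/M$. Thus $\mu$ and $\mu'$ are both supported in $A_{1/M}(x)$. Moreover,
$$\|G(x)(y'-y)\|=\|\nabla_xL_c(x,y')-\nabla_xL_c(x,y)\|\le\|\nabla_xL_c(x,y')-\nabla_xL_{c'}(x',y')\|+2\eta\lesssim\Delta+\eta.$$
Assumption 2.1 b) now gives the bound on $y'-y$. Finally,
$$\nabla_xL_{c'}(x',y')=\nabla_xL_c(x',y)+(c'-c)+G(x')(y'-y).$$
Expand the first term on the right around $x$, and replace $G(x')$ by $G(x)$. The total error is $\lesssim\Delta^2+\Delta(\Delta+\eta)$, which gives (2.4). □

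## 3 A Stability Property along a Random Walk

Global minimizers over a fixed set are stable under random tilts, in an averaged sense. A local method offers no fixed set, because the points it discovers depend on the tilt. The next theorem permits this dependence. It asks only that the method does not use future tilts and never does worse than one of its earlier answers.

**Theorem 3.1.** *Let $c^0$ be an integrable random vector. Let $\xi^1,\xi^2,\dots$ be independent standard Gaussian vectors, independent of $c^0$, and put*
$$c^t:=c^0+s(\xi^1+\dots+\xi^t),\qquad s>0.$$
*For $0\le t\le3N$, let $x^t\in X$ be a measurable function of $c^0,\dots,c^t$ such that*
$$F_{c^t}(x^t)\le F_{c^t}(x^u)\quad\text{for all }u\le t.\tag{3.1}$$
*Set $a_t:=\mathbb E F_{c^t}(x^t)$. Then, for every integer $1\le\nu\le N$,*
$$\frac1N\sum_{t=N+1}^{2N}\mathbb E\|x^t-x^{t-\nu}\|\le\frac{6(a_0-a_{3N})}{Ns^2}\,s\sqrt\nu.\tag{3.2}$$

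*Proof.* All expectations are finite, since $X$ is bounded and $F$ is bounded on $X$. For $u\le t$, the increment $c^t-c^u$ has mean zero and is independent of $x^u$. Hence
$$\mathbb E F_{c^t}(x^u)=a_u.$$
By (3.1), the sequence $(a_t)$ is therefore nonincreasing.

Fix $t\in\{N+1,\dots,2N\}$ and let $Y:=F_{c^{t+\nu}}(x^{t-\nu})$ and $Z:=F_{c^{t+\nu}}(x^t)$. By (3.1),
$$a_{t+\nu}\le\mathbb E\min\{Y,Z\}=\tfrac12(a_{t-\nu}+a_t)-\tfrac12\mathbb E|Y-Z|.$$
Given $c^0,\dots,c^t$, the variable $Y-Z$ is Gaussian with standard deviation $s\sqrt\nu\,\|x^t-x^{t-\nu}\|$. Whatever its mean, its expected absolute value is at least $\sqrt{2/\pi}$ times this number. Thus
$$\sqrt{2/\pi}\;s\sqrt\nu\;\mathbb E\|x^t-x^{t-\nu}\|\le a_{t-\nu}+a_t-2a_{t+\nu}\le2(a_{t-\nu}-a_{t+\nu}).$$
In the sum of $a_{t-\nu}-a_{t+\nu}$ over $t$, each difference $a_u-a_{u+1}$ occurs at most $2\nu$ times. That sum is therefore at most $2\nu(a_0-a_{3N})$. Since $4\sqrt{\pi/2}<6$, we obtain (3.2). □

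The factor in front of $s\sqrt\nu$ depends on the step size only through the total variance $Ns^2$. We can therefore refine the walk without weakening the estimate.

We combine Theorem 3.1 with an elementary bound. If $\zeta\sim\mathcal N(0,R^2I)$ and $V\subseteq\mathbb R^n$ is an affine subspace of dimension at most $n-k$, then
$$\mathbb P\big(\operatorname{dist}(\zeta,V)\le\theta R\big)\le\theta^k.\tag{3.3}$$
Indeed, each of $k$ orthonormal coordinates normal to $V$ must lie in a fixed interval of length $2\theta R$.

## 4 Generating Minimizers with Strong Second-Order Properties

Let $\kappa$ be a sufficiently large absolute integer constant, and let $r$ be the least positive integer with $(\log M)^r>p$. Then
$$r\le1+\frac{\log(p+1)}{\log\log M}\qquad\text{and}\qquad r+3\le M.$$
Set
$$K:=M^\kappa,\qquad s:=K^{-(3r+1)},\qquad\eta:=s^2,\qquad N:=M^{-8}s^{-2},$$
and define $F$ by (2.3) with this $\eta$. The algorithm receives the realized tilt $c$. It does not need to know the distribution of $c$.

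**Algorithm 1**

**Step 1:** Draw $\tau$ uniformly from $\{N,\dots,2N-1\}$, and draw independent standard Gaussian vectors $\xi^1,\dots,\xi^\tau$. Put
$$c^t:=c-s\sum_{i=t+1}^{\tau}\xi^i,\qquad t=0,\dots,\tau,$$
so that $c^\tau=c$.

**Step 2:** For $t=1,\dots,\tau$, let $\hat x$ be the first of $x^0,\dots,x^{t-1}$ with the least value of $F_{c^t}$. If $\|c^t\|\le M^5$, compute an $\eta$-weak point $(x^t,y^t)$ for $c^t$ by Proposition 2.4, starting from $\hat x$. Otherwise set $(x^t,y^t):=(\hat x,0)$.

**Step 3:** Put $J:=A_\eta(x^\tau)$. Report failure unless $\|c\|\le M^5$ and
$$w_j(x^\tau,y^\tau)>2Ks\quad\text{for all }j,\tag{4.1}$$
$$d^\top H(x^\tau,y^\tau)d>\|d\|^2/K\quad\text{for all }d\in S_J(x^\tau)\setminus\{0\}.\tag{4.2}$$

**Step 4:** Keep $\mu_j=0$ for $j\notin J$. Starting from $z^0:=(x^\tau,\lambda^\tau,\mu^\tau_J)$, apply Newton's method to
$$\Psi(x,\lambda,\mu_J):=\big(\nabla_xL_c(x,y),\,h(x),\,g_J(x)\big)=0.$$

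**Theorem 4.1.** *There is an absolute constant $\kappa$ such that the following holds under Assumption 2.1.*

*a) For every $c$, Steps 1–3 use at most $M^{O(1+\log(p+1)/\log\log M)}$ operations.*

*b) For every $c$, if the test in Step 3 is passed, then the Newton iterates converge to a KKT point $(\bar x,\bar y)$ of* (NLP$_c$). *The error after $i$ steps is at most $2^{-2^i}$. Moreover, $w_j(\bar x,\bar y)\ge s$ for all $j$, and*
$$d^\top H(\bar x,\bar y)d\ge\frac{\|d\|^2}{2M^\kappa}\quad\text{for all }d\in C(\bar x).$$
*In particular, $\bar x$ satisfies the strong second-order condition and is a strict local minimizer.*

*c) If $c$ satisfies Assumption 2.2, then the test is passed with probability at least $1-1/M$. The probability is taken over $c$ and the independent draws in Step 1.*

*Proof.* No exponent hidden in $\lesssim$ below depends on $\kappa$ or $r$. Only finitely many such exponents occur, and $\kappa$ is chosen after them.

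a) Step 2 has fewer than $2N$ rounds. Each compares fewer than $2N$ stored points and calls Proposition 2.4 at most once. Step 3 needs only linear algebra. Both $N$ and $1/\eta$ are $M^{O(r)}$, which gives the claim.

b) By (4.1), we have $\mu_j^\tau>2Ks-\eta$ for $j\in J$ and $g_j(x^\tau)<-2Ks$ for $j\notin J$. Also $\|\Psi(z^0)\|\lesssim\eta$. On the ball of radius $1/M$ around $z^0$, the Jacobian $\Psi'$ has a Lipschitz constant $\gamma\lesssim1$.

We claim that $\beta:=\|\Psi'(z^0)^{-1}\|\lesssim K$. With the matrices evaluated at $z^0$, consider the system
$$Hd+G_Je=b_1,\qquad G_J^\top d=b_2.$$
Split $d=d_1+d_2$ with $d_1\in S_J$ and $d_2\perp S_J$. Then $\|d_2\|\le M\|b_2\|$. Multiplying the first equation by $d_1$ and using (4.2) gives $\|d_1\|\le K\|b_1-Hd_2\|$. Finally, $\|e\|\le M\|b_1-Hd\|$. This proves the claim.

The first Newton step thus has length $\alpha\lesssim K\eta$, and $\alpha\beta\gamma\lesssim K^2\eta\le K^{-6}$. For large $\kappa$, we get $\alpha\beta\gamma\le1/4$ and $2\alpha<1/M$. Under these conditions, the Newton–Kantorovich theorem [17, Section 12.6] gives a zero $\bar z$ of $\Psi$ such that the iterates $z^i$ satisfy
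$$\|z^i-\bar z\|\le2^{1-i}(2\alpha\beta\gamma)^{2^i-1}\alpha\le2^{-2^i}.$$

In particular, $\|\bar z-z^0\|\lesssim Ks^2$. Since $s\le K^{-4}$, it follows that $\bar\mu_j\ge s$ for $j\in J$ and $g_j(\bar x)\le-s$ for $j\notin J$. Hence $(\bar x,\bar y)$ is a KKT point and $C(\bar x)=S_J(\bar x)$.

By (2.1), a unit vector $d\in S_J(\bar x)$ has distance $\lesssim Ks^2$ from $S_J(x^\tau)$. Also $\|H(\bar x,\bar y)-H(x^\tau,y^\tau)\|\lesssim Ks^2$. So (4.2) gives $d^\top H(\bar x,\bar y)d\ge1/(2K)$.

c) We proceed in four parts.

*(i) Reversing the walk.* The outcome of the test is a function of $\tau$, the increments $\xi^i$ and $c^0$. Given $\tau$ and the increments, $c^0$ is a translate of $c$. Suppose that we instead draw $c^0$ from the law of $c$, independently of $\tau$ and the increments, and use $c^\tau$ as the final tilt. By Assumption 2.2, this changes the failure probability by at most
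$$M\,\mathbb E\Big\|s\sum_{i=1}^\tau\xi^i\Big\|\le M\sqrt{2Ns^2n}\le M^{-2}.$$

We analyze this second experiment. For the analysis, we continue the walk and Step 2 up to time $3N$. The resulting process is independent of $\tau$ and satisfies the hypotheses of Theorem 3.1. Since $F(x^0)\le M$, $F\ge-M$ on $X$ and $\mathbb E\|c^{3N}\|\le M+1$, we have $a_0-a_{3N}\le3M^2$.

*(ii) Stability on all scales.* Put $t:=\tau+1$, which is uniform on $\{N+1,\dots,2N\}$. For $\ell=0,\dots,r$, let
$$R_\ell:=K^{-(3\ell+1)},\qquad\nu_\ell:=(R_\ell/s)^2,\qquad u_\ell:=t-\nu_\ell.$$
The $\nu_\ell$ are integers in $[1,N]$. Moreover,
$$u_\ell\ge1,\qquad u_r=\tau,\qquad R_r=s,\qquad\eta\le R_\ell^2\le R_\ell/K.$$

Let $\mathcal E$ be the event that $\|c^u\|\le M^5$ for all $u\le3N$ and
$$\|x^t-x^{u_\ell}\|+\|c^t-c^{u_\ell}\|\le M^{15}R_\ell\quad\text{for }\ell=0,\dots,r.\tag{4.3}$$
By Theorem 3.1, the left side of (4.3) has expectation at most $(18M^{10}+\sqrt n)R_\ell\le M^{12}R_\ell$. By Markov's inequality, each inequality in (4.3) fails with probability at most $M^{-3}$. Likewise, $\mathbb P(\|c^0\|>M^4)\le M^{-3}$. Doob's maximal inequality gives
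$$\mathbb P\Big(\max_{u\le3N}\|c^u-c^0\|>1\Big)\le3Ns^2n\le M^{-3}.$$
Hence $\mathcal E$ fails with probability at most $(r+3)M^{-3}\le M^{-2}$.

On $\mathcal E$, Lemma 2.5 applies to the times $u_\ell$ and $t$, with $\Delta\lesssim R_\ell$. Thus, for large $\kappa$,
$$|g_j(x^t)-g_j(x^{u_\ell})|+|\mu_j^t-\mu_j^{u_\ell}|\le KR_\ell\quad\text{for all }j,\ell.\tag{4.4}$$
Define
$$U_\ell:=\{j\mid w_j(x^{u_\ell},y^{u_\ell})\le2KR_\ell\},\qquad D_\ell:=\{j\mid w_j(x^t,y^t)\le R_\ell/K\}.$$
The set $U_\ell$ contains the constraints whose status is still open at time $u_\ell$. The set $D_\ell$ contains those that are degenerate on a finer scale at time $t$. Since $3KR_{\ell+1}\le R_\ell/K$, inequality (4.4) gives, on $\mathcal E$,
$$U_{\ell+1}\subseteq D_\ell\subseteq U_\ell\quad\text{for }\ell<r.\tag{4.5}$$

On $\mathcal E$ we also have, for every $\ell\le r$,
$$\mu_j^t>0\iff\mu_j^{u_\ell}>0\qquad\text{for }j\notin U_\ell.\tag{4.6}$$
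Indeed, let $j\notin U_\ell$. If $\mu_j^{u_\ell}>0$, then $\mu_j^{u_\ell}>2KR_\ell-\eta$ by (2.2), so $\mu_j^t>0$ by (4.4). If $\mu_j^{u_\ell}=0$, then $|g_j(x^t)|>KR_\ell>\eta$ by (4.4), so $\mu_j^t=0$ by (2.2).

*(iii) Most open constraints are decided on the next scale.* We show that, for each $\ell<r$,
$$\mathbb P\Big(\mathcal E\ \text{ and }\ |D_\ell|>\frac{|U_\ell|}{\log M}\Big)\le M^{-3}.\tag{4.7}$$
Write $u,R,U$ for $u_\ell,R_\ell,U_\ell$. Condition on $\tau$ and $c^0,\dots,c^u$. We may assume that $\|c^u\|\le M^5$, since otherwise $\mathcal E$ fails. The point $(x^u,y^u)$ and the set $U$ are now fixed, while $c^t-c^u\sim\mathcal N(0,R^2I)$.

Call a pair $(P,D)$ of disjoint subsets of $A_{1/M}(x^u)$ *admissible* if
$$D\subseteq U\qquad\text{and}\qquad P\setminus U=\{j\notin U\mid\mu_j^u>0\}.$$
There are at most $3^{|U|}$ admissible pairs. Say that $(P,D)$ *occurs* if $\mathcal E$ holds, $D=D_\ell$ and $P=\{j\notin D\mid\mu_j^t>0\}$. In that case, $|g_j(x^t)|\le R/K$ for $j\in P\cup D$, so that $P\cup D\subseteq A_{1/M}(x^u)$ by (4.3). Together with (4.5) and (4.6), this shows that only admissible pairs can occur.

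Fix an admissible pair and define
$$\mathcal A:=\big\{d\mid (h,g_{P\cup D})(x^u)+G_{P\cup D}(x^u)^\top d=0\big\},\qquad\mathcal Y:=\{(\lambda,\mu)\mid\mu_j=0\text{ for }j\notin P\}.$$
By Assumption 2.1 b), $\dim\mathcal A=n-m-|P|-|D|$. Also $\dim\mathcal Y=m+|P|$. Hence the affine subspace
$$V:=\{-H(x^u,y^u)d-G(x^u)(y-y^u)\mid d\in\mathcal A,\ y\in\mathcal Y\}$$
has dimension at most $n-|D|$. It is determined by the pair and the conditioning.

Suppose that the pair occurs. The components of $(h,g_{P\cup D})(x^t)$ are at most $R/K$ in absolute value. Their linearizations at $x^u$ have errors $\lesssim R^2\le R/K$. Thus (2.1) gives $\operatorname{dist}(x^t-x^u,\mathcal A)\lesssim R/K$. Furthermore, $\mu_j^t\le R/K$ on $D$ and $\mu_j^t=0$ outside $P\cup D$, so $\operatorname{dist}(y^t,\mathcal Y)\lesssim R/K$. Now (2.4) yields
$$\operatorname{dist}(c^t-c^u,V)\lesssim R/K.$$
For large $\kappa$, this distance is at most $M^{-5}R$. By (3.3), the pair occurs with conditional probability at most $M^{-5|D|}$.

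If $|D|>|U|/\log M$, then $|D|\ge1$ and $3^{|U|}\le M^{2|D|}$. Therefore $M^{-5|D|}\le3^{-|U|}M^{-3}$. Summing over these admissible pairs proves (4.7).

Suppose that $\mathcal E$ holds and that none of the $r$ events in (4.7) occurs. Then (4.5) gives
$$|U_r|\le\frac{p}{(\log M)^r}<1.$$
So $U_r=\emptyset$, which is exactly (4.1). Consequently, the probability that $\mathcal E$ holds and (4.1) fails is at most $rM^{-3}\le M^{-2}$.

*(iv) Curvature.* Condition on $\tau$ and $c^0,\dots,c^\tau$. Suppose that $\|c^\tau\|\le M^5$, that (4.1) holds and that (4.2) fails. Write $H$, $G_J$ and $S_J$ for these objects at time $\tau$. By (4.1), $J$ is the support of $\mu^\tau$.

Let $\omega$ be the least eigenvalue of the quadratic form of $H$ on $S_J$, with unit eigenvector $d\in S_J$. We have $\omega\ge-\eta$ by Definition 2.3, and $\omega\le1/K$ because (4.2) fails. Thus $|\omega|\le1/K$. Since $Hd-\omega d$ is orthogonal to $S_J$, we can write
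$$Hd=\omega d+G_Je\qquad\text{with }\|e\|\lesssim1.$$

On $\mathcal E$, equivalence (4.6) with $\ell=r$ shows that $\mu^t$ also has support $J$. Hence $d^\top G(x^\tau)(y^t-y^\tau)=0$. The components of $h$ and $g_J$ are at most $\eta=s^2$ in absolute value at both $x^\tau$ and $x^t$, so $\|G_J^\top(x^t-x^\tau)\|\lesssim s^2$. Taking the component along $d$ in (2.4), we obtain
$$|d^\top(c^t-c^\tau)|\lesssim|\omega|\,\|x^t-x^\tau\|+\|G_J^\top(x^t-x^\tau)\|+s^2\lesssim s/K.$$

But $d$ is fixed by the conditioning, and $d^\top(c^t-c^\tau)\sim\mathcal N(0,s^2)$. For large $\kappa$, the conditional probability of $\mathcal E$ is therefore at most $M^{-2}$. So the probability that $\mathcal E$ and (4.1) hold while (4.2) fails is at most $M^{-2}$.

Adding the bounds from (i)–(iv), the test fails with probability at most $4M^{-2}\le1/M$. □

If $p\le(\log M)^a$ for a fixed $a$, the bound in a) is polynomial in $M$. This includes problems with equality constraints only. By b), the algorithm never certifies a wrong point. Under both assumptions, we may therefore run it with $M,2M,4M,\dots$ until the test is passed, and this procedure terminates almost surely.

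The next statement is the smoothed counterpart of the hardness result in [8].

**Corollary 4.2.** *Let the symmetric matrix $Q$ and the vector $q$ have entries in $[-1,1]$. Let $\sigma,\delta\in(0,1]$, $c\sim\mathcal N(0,\sigma^2I)$ and $M:=\lceil\max\{16,4n^2,1/\sigma,1/\delta\}\rceil$. With probability at least $1-\delta$, an exact strict local minimizer of*
$$\tfrac12x^\top Qx+(q+c)^\top x\quad\text{over }[0,1]^n$$
*is found in $M^{O(1+\log(2n+1)/\log\log M)}$ operations.*

*Proof.* Both assumptions hold with $p=2n$, $x^0=0$ and $X=[-1,2]^n$. The map $\Psi$ is affine, so the first Newton step is exact. □

Finally, we show that noise in the data does not by itself make approximate weak points reliable. The way in which the point is selected matters.

**Example 4.3.** For $n\ge2$, minimize $f(x)+c^\top x$ over $[0,1]^n$, where
$$f(x):=4\sum_{i<n}x_i(1-x_i)+x_n\,b(x)-\tfrac12x_n^2,\qquad b(x):=\sum_{i<n}2^{1-i}x_i-1.$$
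Assumption 2.1 holds with $M=O(n)$. Let $c$ be any tilt with entries in $[-1/2,1/2]$.

On binary vectors, $b$ takes every value in $[-1,1)$ that is an integer multiple of $2^{2-n}$. Hence there is a vertex $\hat x$ with $\hat x_n=0$ and
$$-2^{2-n}\le b(\hat x)+c_n<0.$$
For $i<n$, the $i$th partial derivative of the objective is $4(1-2x_i)+2^{1-i}x_n+c_i$. Throughout the ball of radius $1/4$ around $\hat x$, it is positive if $\hat x_i=0$ and negative if $\hat x_i=1$. At $\hat x$, these derivatives are therefore balanced by nonnegative multipliers. The last derivative is at most $2^{2-n}$ in absolute value, and the subspace in Definition 2.3 is $\{0\}$. So $\hat x$, with these multipliers, is a $2^{2-n}$-weak point.

By the same signs, a KKT point $x$ in this ball must have $x_i=\hat x_i$ for all $i<n$. Its last partial derivative is then $b(\hat x)+c_n-x_n<0$, which forces $x_n=1$. Thus no KKT point lies within distance $1/4$ of $\hat x$.
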